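\documentclass[12pt]{article}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{myth}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:}}{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A folk theorem for dynamic Blotto games\\ with many candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ candidates who spend fixed budgets on a sequence of identical lottery battles. Each maximizes the probability of winning the most battles, with ties broken in a fixed order. With two candidates, the richer one is almost certain to win a long contest. We show that a large field can remove this advantage entirely. Let $n$ be sufficiently large, and let a single richest candidate have at most $\ln n-3\ln\ln n-22$ times the smallest budget. As the number of battles grows, every vector of winning probabilities is then a limit of payoffs of exact, pure subgame perfect equilibria, although the game is constant-sum and has a finite horizon. Conversely, if she has more than $1+\ln(n/2)$ times the second largest budget, her winning probability tends to one in every Nash equilibrium. With equally endowed rivals, the boundary between the two regimes is therefore a budget ratio of $(1+o(1))\ln n$.
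\end{abstract}

\section{Introduction}

Presidential primaries are a standard application of dynamic Blotto games. Several candidates enter with limited funds, states vote one after another, and one candidate is nominated. The first thing one would like such a model to say is whether the candidate with the most money wins.

Two answers are available. Klumpp, Konrad, and Solomon (2019) consider two candidates who want to win a majority of the battles. In the unique equilibrium both split their budgets evenly, so the richer one is almost certain to win a long contest. Anbarci, Cingiz, and Ismail (2023) allow any number of candidates, but let them maximize expected delegates. Proportional spending is again an equilibrium, and it again favors the richest candidate. Their closing discussion of primaries points to the case that combines the two models: many candidates, each of whom wants only to finish first.

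This paper studies that case, with identical battlefields and the lottery contest success function. The even split remains a subgame perfect equilibrium, but it need not say anything about the other equilibria. Our main result is a folk theorem (Theorem~\ref{thm:folk}). Suppose that the number of players $n$ is sufficiently large, and that a single richest player has at most $\ln n-3\ln\ln n-22$ times the smallest budget. As the number of battles grows, the set of pure subgame perfect equilibrium payoffs then converges to the whole probability simplex. In particular, the poorest player can be almost certain to win. The equilibria are exact, and they use no transfers, commitment, or correlating device.

The leading term $\ln n$ cannot be improved. For every $n$, a player with more than $1+\ln(n/2)$ times the budget of each rival is almost certain to win a long contest in every Nash equilibrium, pure or mixed (Theorem~\ref{thm:rich}). The logarithm comes from the sequencing of the battles. When they are simultaneous, any budget advantage suffices in every pure equilibrium.

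The rivals defeat the front-runner by challenging her one at a time. She has to keep up with each challenger, since otherwise the remaining rivals can spend enough to stop her from ever closing the gap. Keeping up costs her about one rival's budget each time her score grows by a factor $e$. The harder problem is to make rivals who care only about their own chances carry this out. Their incentives ultimately come from candidates who can no longer win but still have money.

The folk theorem is an asymptotic result, and our constants require a very large $n$. Section~\ref{sec:folk} also shows that, for Nash equilibrium, indeterminacy arises with just three players whose budgets are close.

\section{Relevant Literature}

Friedman (1958) derives proportional spending in the static two-player lottery game. Lake (1979) and Duffy and Matros (2015) study its majority version, and Kuang, Lu, and Zhu (2026) analyze a majoritarian game of this kind between two teams. Boix-Adser\`a, Edelman, and Jayanti (2020) treat a static multiplayer game with additive payoffs.

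In dynamic Blotto games with lottery battles, the results we know of point toward a single prediction. Nowik and Nowik (2015) and Anbarci et al.\ (2023) prove uniqueness results for two players with additive payoffs. Klumpp et al.\ (2019) prove uniqueness for two players with the majority objective. Li and Zheng (2021) extend the even split to several contestants whose prizes depend on their own numbers of victories. Under plurality rule a player also cares how the other victories are divided, and our construction depends on this. Anbarci, Cingiz, and Ismail (2018) consider win-probability maximization and show that unequal battlefields can rule out proportional spending. We know of no earlier description of the equilibrium set of a long plurality contest with more than two players.

Several ideas come from repeated games. Beno\^{\i}t and Krishna (1985) support early behavior in a finite horizon by multiple equilibria at the end. Fudenberg and Maskin (1986) reward those who punish, and Abreu (1986) has a deviator take part in his own punishment. Tran{\ae}s (1998) studies threats that are credible because of indifference. The repeated-game theorems do not apply here, since money and scores move irreversibly and there is only one terminal prize. Finally, the strategy in Theorem~\ref{thm:rich} is related to the threshold rules used in online budgeting, as in Zhou, Chakrabarty, and Lukose (2008).

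\section{Model}

There are $m$ battles and $n\geq2$ players with budgets $W_1>W_2\geq\dots\geq W_n>0$. In each battle the players simultaneously spend amounts $w_i\geq0$ out of what they have left. Player $i$ wins the battle with probability $w_i/\sum_jw_j$, or $1/n$ if nobody spends. All spending and the winner are then observed. Unspent money has no value.

A player's \emph{score} $y_i$ is the number of battles he has won. The \emph{leader} is the player with the highest score $Y$, with ties going to the lowest index. The leader after battle $m$ receives $1$ and the others receive $0$.

A subgame is determined by its \emph{state}, which consists of the number $T$ of remaining battles, the scores, and the remaining budgets $B_i$. Multiplying all budgets by a positive constant does not change it. The \emph{deficit} $d_i$ is the number of consecutive victories that would make $i$ the leader; the leader's deficit is zero. Player $i$ is \emph{eliminated} if $d_i>T$ and is \emph{on the brink} if $d_i=T$. He is \emph{solvent} if $B_i>0$. He is \emph{live} if he is the leader, or is solvent and not eliminated.

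The \emph{even split} is the profile in which each player spends $B_i/T$ at every history. If someone is solvent, player $i$'s expected final score under the even split is his \emph{projected score}
\[
\pi_i=y_i+\frac{TB_i}{\sum_jB_j}.
\]

\noindent\textbf{Solution concept:} Unless we say Nash equilibrium, ``equilibrium'' means subgame perfect equilibrium in pure strategies. Limits in $m$ are taken with $n$ and the initial budgets fixed.

\section{Dynamic Blotto games in which the richest player wins}

We first adapt the even-split result of Klumpp et al.\ (2019) and Li and Zheng (2021) to plurality rule.

\begin{lemma}[Even split]\label{lem:even}
The even split is an equilibrium at every state.
\end{lemma}

\begin{proof}
It suffices to consider one-shot deviations by a solvent player $i$. If nobody else is solvent, the even split wins him every battle. Otherwise his rivals spend the same amounts in each battle. Given that he wins $K$ battles, the rest are assigned independently in proportion to their budgets. His chance of finishing first is thus a nondecreasing function of $K$.

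After a one-shot deviation, his odds of winning the successive battles are deterministic and have a fixed sum. In two battles with odds $o$ and $o'$, his chances of at least one victory and of two victories are
\[
1-\frac1{1+o+o'+oo'}\qquad\text{and}\qquad\frac{oo'}{1+o+o'+oo'}.
\]
Both weakly increase when $o$ and $o'$ are replaced by their average. Repeated averaging shows that equal odds maximize $K$ in the sense of first-order stochastic dominance.
\end{proof}

Under the even split, player~1 wins with probability tending to one. The next theorem gives conditions under which the choice of equilibrium does not matter.

\begin{myth}[A decisive advantage]\label{thm:rich}
Player 1's winning probability tends to one as $m\to\infty$, uniformly over
\begin{itemize}
\item[(i)] all Nash equilibria in behavior strategies, if $W_1>\bigl(1+\ln(n/2)\bigr)W_2$;
\item[(ii)] all pure Nash equilibria of the game in which the $m$ battles are simultaneous, for any $W_1>W_2$.
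\end{itemize}
\end{myth}

\begin{proof}
In both parts we give a reply to arbitrary strategies of the rivals.

(i) Normalize $W_2=1$. Fix $\gamma>1$ with $\gamma(1+\ln(n/2))<W_1$, and a small $\varepsilon>0$. Put $P(y)=\gamma/\max\{y,m/n\}$. Player~1 will keep the price of a victory at or above $P=P(y_1)$.

At a given history the rivals' outlays $w_j$ are independent. Let $R$ be their sum. Player~1 spends the least $a\geq\varepsilon/m$ with $\E[1/(a+R)]\leq1/P$. She wins the battle with probability $p=a\,\E[1/(a+R)]$. Either $a=\varepsilon/m$ or $a=Pp$, so
\begin{equation}\label{eq:cost}
a\leq\varepsilon/m+Pp.
\end{equation}
Let $\bar w_j=\min\{w_j,1/(\varepsilon m)\}$. Then $w_j/(a+R)\leq\bar w_j\,[1/(a+R)+\varepsilon m]$. As $w_j$ rises, $\bar w_j$ weakly rises and $1/(a+R)$ falls, so by independence their covariance is nonpositive. Rival $j$ therefore wins with probability at most $\E[\bar w_j](1/P+\varepsilon m)$.

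Ignore her budget constraint for now, extending the rivals' strategies arbitrarily, and follow this rule until $y_1>m/2$ or the game ends. The running sums
\[
\sum P\cdot\bigl(p-\mathbf 1\{1\text{ wins}\}\bigr),\qquad
\frac1m\sum\bigl(\mathbf 1\{j\text{ wins}\}-\bar w_j(1/P+\varepsilon m)\bigr)
\]
are supermartingales with increments $O(1/m)$. By Azuma's inequality, they all stay below $\varepsilon$ with probability tending to one, uniformly in the rivals' strategies. On this event, \eqref{eq:cost} bounds her total spending by
\[
2\varepsilon+\sum_{0\leq y\leq m/2}P(y)=2\varepsilon+\gamma\bigl(1+\ln(n/2)\bigr)+o(1)<W_1,
\]
so the constraint does not bind. If $y_1>m/2$, she wins. Otherwise, since $1/P$ never falls, the final scores satisfy
\[
y_j\leq\max\{y_1,m/n\}/\gamma+2\varepsilon m<\max\{y_1,m/n\}\qquad(j\neq1).
\]
The scores sum to $m$, so $y_1>m/n$, and hence $y_1>y_j$ for all $j\neq1$.

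(ii) Put $c=W_1-W_2$, and let $R^t$ be the rivals' total spending on battle $t$. Restrict player~1 to allocations $w$ with $w^t\geq c/m$. Her expected lead over $j$, namely $L_j(w)=\sum_t(w^t-w_j^t)/(w^t+R^t)$, is continuous and concave. For any probability vector $\theta$ on the rivals, the feasible allocation $w^t=c/m+\sum_j\theta_jw^t_j$ gives
\[
\sum_j\theta_jL_j(w)=\frac cm\sum_t\frac1{w^t+R^t}\geq\frac{cm}{\sum_iW_i}.
\]
By the minimax theorem, one allocation attains this lead over every rival. Hoeffding's inequality completes the proof.
\end{proof}

\section{Dynamic Blotto games in which any player can win}\label{sec:folk}

We start with three players and threats that need not be credible.

\begin{prop}[Three players]\label{prop:three}
Let the budgets be $(A,1,1)$ with $1<A\leq1.02$, and let $0<z<1$. For all large $m$, there is a pure Nash equilibrium in which player 1 wins with probability $z$.
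\end{prop}

\begin{proof}
We first show that two players $j,k$ with unit budgets can defeat a target with budget at most $1.02$. Over the first $3/11$ of the battles, $j$ spends $1/2$ evenly and $k$ spends nothing. Let $a$ be the target's total spending in this phase. If $a\leq1/4$, both then spread their remaining money evenly. If $a>1/4$, only $k$ does so, and $j$ stops spending.

Sum the conditional expected changes in the target's lead, over $j$ in the first case and over $k$ in the second. By concavity, in units of $8m/11$ and up to $o(1)$, these sums are at most
\[
\frac38\cdot\frac{2a-1}{2a+1}+\frac{0.52-a}{2.52-a}
\qquad\text{and}\qquad
\frac38\cdot\frac{2a}{2a+1}+\frac{0.02-a}{2.02-a}.
\]
Both functions are concave. At $a=1/4$ the first is increasing, the second is decreasing, and both are below $-0.004$. By Azuma's inequality, the target's winning probability tends to zero whatever he does.

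On the equilibrium path only player~1 spends in the first battle. She keeps $b_m$, and the even split follows. By continuity we can choose $b_m$ so that her payoff is $z$. Then $b_m\to1$, and each rival's payoff tends to $(1-z)/2$. A player who deviates in the first battle becomes the target of the other two, after rescaling money if necessary. Later deviations are unprofitable by Lemma~\ref{lem:even}.
\end{proof}

Our main result makes every threat credible.

\begin{myth}[Folk theorem]\label{thm:folk}
There is $n_0$ with the following property. Let $n\geq n_0$, $W_1>W_2$, and
\[
W_1\leq(\ln n-3\ln\ln n-22)\,W_n.
\]
Then, as $m\to\infty$, the set of pure subgame perfect equilibrium payoffs converges in Hausdorff distance to the set of all probability vectors on the $n$ players.
\end{myth}

The proof runs backward through the contest. If the leader has no money and is well ahead of those who do, the others can settle the contest by a lottery (Lemma~\ref{lem:lottery}). A leader with little money can be induced to give it up in return for a chance in this lottery (Lemma~\ref{lem:poor}). A leader with much money can be worn down by challengers (Lemma~\ref{lem:relay}). Finally, an opening phase produces a leader.

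\subsection{Preliminaries}

From now on $n$ is large and fixed, $\mu=1/\ln n$, and $m$ is large given $n$ and the initial budgets. A quantity is \emph{negligible} if it is $O(m^{-k})$ for every $k$, uniformly over the states and vectors under discussion. If $\delta$ is negligible, so is $\sqrt\delta$, and $\sqrt\delta/\delta$ exceeds every fixed power of $m$. ``With high probability'' means except with negligible probability. \emph{Dust} is a budget in $[0,e^{-\sqrt m}]$.

A player is \emph{punishable} at a state if some equilibrium there gives him a negligible payoff. A state is \emph{open} if every probability vector on the solvent players is within a negligible distance of an equilibrium payoff. Our open states have at least two solvent players, so everybody is punishable at them.

We build equilibria by prescribing a spending profile and assigning a continuation equilibrium to each history one battle later. The result is an equilibrium if nobody gains by deviating in that battle. Any continuation left unspecified is the even split. We use three facts repeatedly.
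\begin{itemize}
\item[(E1)] If $\pi_k\leq\max_j\pi_j-m^{2/3}$, the even split gives $k$ a negligible payoff. This is Hoeffding's inequality.
\item[(E2)] If $k$ holds dust and the others hold at least $1/2$ in total, the even split gives him at most $(2mB_k)^{d_k}$. This union bound is negligible unless he leads.
\item[(E3)] A state is open if some spending profile keeps all solvent players solvent, leads only to open states, and leaves every unilateral deviator punishable. To see this, perturb the desired vector negligibly so that each solvent player receives more than his punishment, and use it after every outcome of the battle.
\end{itemize}

The next lemma turns a threat into an equilibrium. In each battle the target is expected to give in, which makes it possible to reward those who carry out the threat. If he does not give in, the threat continues.

\begin{lemma}[Credible threats]\label{lem:threat}
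Fix a starting state, a target $i$, a set of permitted actions for the other players at each history, and a stopping rule. Suppose that:
\begin{itemize}
\item[(a)] However $i$'s actions and the permitted actions are chosen, with high probability play stops at a state where $i$ is punishable.
\item[(b)] For some negligible $\delta$, at every history before stopping and for every $z\in[0,1-\delta]$, there are permitted actions, an action of $i$, and continuation equilibria with the following properties. No player other than $i$ gains by deviating. Player $i$ receives at most $z+\delta$, and at least $z$ if he is solvent.
\end{itemize}
Then $i$ is punishable at the starting state.
\end{lemma}

\begin{proof}
Enlarge $\delta$ to bound the punishments in (a), and call any other stop a failure. Let $f(h)$ be the supremum of the probability of failure from history $h$. We show by backward induction that some equilibrium at $h$ gives $i$ at most $f(h)+(T+1)\delta$.

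This is clear at a stop. Elsewhere put $z=f(h)+T\delta$. If $z>1-\delta$, use the even split. Otherwise use (b), and answer each deviation of $i$ with the equilibria given by induction. A deviation yields at most $\E f(h')+T\delta\leq z$, where $h'$ is the next history. An insolvent player cannot deviate. This proves the claim, and $f$ is negligible at the start by (a).
\end{proof}

\subsection{A leader with no money}

\begin{lemma}[Lottery]\label{lem:lottery}
Fix $\eta>0$. There is a negligible $\delta$ for which the following holds. Suppose that $T\geq\eta m$, that the leader has no money, and that a set $C$ of at least four players satisfies
\begin{equation}\label{eq:behind}
\tfrac12\leq B_k\leq1,\qquad y_k+\frac{TB_k}{\sum_{j\in C}B_j}\leq Y-\eta m\qquad(k\in C),
\end{equation}
while all others hold dust. Let $v$ be a probability vector on the live players with entries at least $\delta$. Suppose that, for some $0<\varepsilon\leq e^{-\sqrt m}$, each live $k$ has $B_k=\varepsilon^2v_k$ if $d_k=1$, and $B_k\geq\varepsilon$ if $d_k\geq2$. Then some equilibrium gives each live $k$ at least $(1-2\varepsilon)v_k$.
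\end{lemma}

\begin{proof}
Each live player starts with the claim $v_k$. In an ordinary battle total spending is $\varepsilon/(2m)$. If some live players are on the brink, they contribute this amount in proportion to their claims. The winner takes over all their claims and stays on the brink, and the losers are eliminated. If no live player is on the brink, the member of $C$ with the lowest projected score spends the whole amount.

Until a member of $C$ reaches the brink, his projected score stays below $Y-\eta m+2$. Indeed, he wins a battle only when it is at most the average in $C$, and that average changes negligibly while $C$ wins every battle. Hence, by the time $T=\lfloor\eta m/2\rfloor$, all members of $C$ but at most one are eliminated.

Three battles are special.
\begin{itemize}
\item Choose a battle with $\sqrt m\leq T\leq\sqrt m+n+1$ at which no new player reaches the brink. If a member of $C$ is on the brink, he spends all but $\varepsilon$.
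\item At $T=2$, an eliminated member $s$ of $C$ shares the spending $\varepsilon/(2m)$ with the live players on the brink, if any. His weight is the combined claim of the leader and the live players with deficit one.
\item At $T=1$, all live players spend everything. If $s$ won the previous battle, he spends $\varepsilon^2$ times the leader's claim. Eliminated players spend nothing otherwise.
\end{itemize}
If $s$ wins at $T=2$, the players he represents win the contest in proportion to their claims. If a player on the brink wins at $T=2$, he enters the last battle with at least $\varepsilon/2$ against at most $\varepsilon^2$. So before the last battle, every live player expects at least $1-2\varepsilon$ times his current claim.

Behavior in the last battle is optimal. An earlier deviation is followed by the even split. Eliminated and insolvent players have nothing to gain, and every other deviator receives a negligible payoff, as follows. For a member of $C$ who has not reached the brink, use (E1). One who is on the brink and has not yet reduced his budget to dust must win at least $\sqrt m-1$ further battles, each with probability at most $1/2$. For a dust holder with deficit at least two, use (E2). One with deficit one wins the current battle with probability at most $2m\varepsilon$, and otherwise (E2) applies. These payoffs have a negligible bound independent of $v$ and $\varepsilon$. Let $\delta$ be twice that bound.
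\end{proof}

\subsection{A leader with little money}

A \emph{crowd} is a set $C$ of at least $n/2$ players, each with budget $1$ and score $O(m^{2/3})$. The other players are \emph{outsiders}.

\begin{lemma}[Poor outsiders]\label{lem:poor}
Consider a state with a crowd $C$, with $T\geq m/2$ and
\[
(1+\mu)T/|C|\leq Y\leq T/50,
\]
in which every outsider except possibly one, $i$, holds dust. The state is open if either
\begin{itemize}
\item[(i)] $B_i\leq\mu/1000$; or
\item[(ii)] $T\geq0.6m$, $Y\leq T/60$, and $y_i+B_iT/|C|\leq Y-m^{3/4}$.
\end{itemize}
\end{lemma}

\begin{proof}
Steps 1--3 prove (i). Write $T_0,Y_0$ for the initial values, and put
\[
F=T_0/|C|,\qquad g=(Y_0-F)/2,\qquad H=Y_0-g.
\]
Then $g\geq\mu Y_0/4$ and $g\geq\mu F/2\geq\mu m/(4n)$.

\medskip\noindent\emph{Step 1: the crowd's plan.}
Choose $r\in C$. In every battle $C$ spends $1/(2H)$ in total. Player $r$ contributes the fraction $q_r=H/T_0\in(1/|C|,1/50]$. The other members contribute equal fractions $q_k\in[1/(2n),1/|C|]$. All their budgets stay in $[1/2,1]$.

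A \emph{plan state} is a state with $T\geq1.4g$ reached while $C$ follows this plan and the outsiders act arbitrarily. Let $\Delta$ be the larger of the number of battles the outsiders have won since the start and $\max_{k\in C}|y_k-q_k(T_0-T)|$.

The outsiders' chance of winning a battle is at most $2H$ times their spending. These chances therefore sum to at most $2H\mu/800\leq g/100$. Given that $C$ wins a battle, member $k$ wins it with probability $q_k$. Azuma's inequality gives the first of four properties.
\begin{itemize}
\item[(P1)] From any plan state, whatever the outsiders do, with high probability $\Delta$ never rises by more than $g/80$.
\end{itemize}
The other three hold at plan states with $\Delta\leq g/10$.
\begin{itemize}
\item[(P2)] Condition \eqref{eq:behind} holds with $\eta=\mu/(5n)$. Indeed, $r$ holds at most the share $1/|C|\leq q_r$ of the money in $C$, and each other member at most $1/(|C|-1)$. Since $T_0/(|C|-1)\leq H$ for large $n$, the score in \eqref{eq:behind} is at most $H+\Delta\leq Y-0.9g$. In particular, the leader is an outsider.
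\item[(P3)] Player $r$ has $d_r\leq T-3$. This follows from $y_r\geq Y_0-1.1g-T/50$ and $Y\leq Y_0+0.1g$.
\item[(P4)] If $T\leq1.5g$, every outsider is punishable. Each $k\in C\setminus\{r\}$ is eliminated, because $y_k+T\leq F+1.6g<Y_0$. Let these players never spend again, and let the rest split evenly. This is an equilibrium, by Lemma~\ref{lem:even} applied with the eliminated members' budgets set to zero. In it, $r$ wins each battle with probability at least $0.99$. His expected final score exceeds $Y_0+0.25g$, while each outsider's is below $Y_0+0.12g$.
\end{itemize}

We also record what a deviator receives at such a state if the rest of $C$ follows the plan and the even split comes next. By (P2), (E1), and (E2), there is a negligible $\delta$ such that he receives at most
\begin{equation}\label{eq:dev}
\begin{cases}
\delta B_k^2&\text{if $k\in C$, or if $k$ holds dust and $d_k\geq4$,}\\
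\delta&\text{if $k$ is any other dust holder except the leader.}
\end{cases}
\end{equation}
Here $B_k$ is his budget before the battle. The second line uses that a dust holder wins the current battle with negligible probability. We take $\delta$ at least as large as in Lemma~\ref{lem:lottery}. The next construction works for any larger negligible $\delta$ as well.

\medskip\noindent\emph{Step 2: all outsiders hold dust.}
Take such a plan state with $\Delta\leq g/20$ and $T\geq1.4g+1$. Let $v$ be a probability vector on the live players who are not on the brink. Perturb it negligibly so that each of them has at least $2\sqrt\delta$.

Prescribe the following actions. The members of $C$ follow the plan, and the leader spends everything. Every other live outsider keeps $\varepsilon^2v_k$ if $d_k=1$, and keeps $\varepsilon$ otherwise. Here $\varepsilon\in(0,e^{-\sqrt m}]$ is so small that each of them spends at least half his budget. The remaining outsiders spend nothing.

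With negligible probability the leader or an outsider with deficit at most two wins, and then the even split follows. In every other case Lemma~\ref{lem:lottery} applies. We use it with the vector $v$, except that a winner who was on the brink receives the claim $\sqrt\delta$ at the expense of $r$.

The resulting payoffs are within a negligible distance of $v$. A live player not on the brink receives at least $\sqrt\delta/2$. A live player $k$ on the brink spends at least $B_k/m^2$, and total spending is at most one. Hence
\begin{equation}\label{eq:floor}
\text{every live $k$ receives at least }\sqrt\delta\,B_k/(2m^2).
\end{equation}
By \eqref{eq:dev}, nobody except possibly the leader gains by deviating.

Now start at a plan state with $\Delta\leq g/40+2$ where all outsiders hold dust. Apply Lemma~\ref{lem:threat} with the leader as target, permitting the plan for $C$ and any actions for the other outsiders. Stop when $T\leq1.5g$, when the target ceases to lead, or when $\Delta>g/20$. Condition (a) follows from (P4), (E2), and (P1). Condition (b) follows from the construction above, with weight just over $z$ on the target and the rest on $r$. So the leader is punishable, and by (E2) so is every other outsider.

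Enlarge $\delta$ to bound these punishments, and use them after the leader's deviations. The construction above is then an equilibrium whenever $\Delta\leq g/40+1$.

\medskip\noindent\emph{Step 3: player $i$ holds more than dust.}
Start at a plan state with $T=T_0-1$, and apply Lemma~\ref{lem:threat} with target $i$. The members of $C$ follow the plan, and each outsider other than $i$ spends half his budget. Stop when $T\leq1.5g$, when $i$ holds dust, when $d_i>g/4$, or when $\Delta>g/40$.

The last case has negligible probability by (P1). In the first two, $i$ is punishable by (P4) and Step~2. In the third he is punishable by (E1), since $\pi_i\leq y_i+\mu F/500\leq y_i+g/250$. Thus (a) holds.

For (b), let $i$ keep exactly $e^{-\sqrt m}$. After every outcome he is live and not on the brink. Continue with the equilibrium of Step~2 that puts weight just over $z$ on him and the rest on $r$. Consider a live player $k\neq i$.
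\begin{itemize}
\item If $d_k\leq T-3$, he is live and not on the brink after every outcome, so he receives at least $\sqrt\delta/2$. After a deviation he can be held to $\delta$, by \eqref{eq:dev} if he is in $C$ and by Step~2 otherwise.
\item If $d_k\geq T-2$, he wins the battle with probability at least $B_k/m^2$ and keeps at least $B_k/2$. By \eqref{eq:floor} he receives at least $\sqrt\delta B_k^2/(4m^4)$, which exceeds the bound $\delta B_k^2$ in \eqref{eq:dev}.
\end{itemize}
So (b) holds, and $i$ is punishable at each plan state with $T=T_0-1$.

At $T_0$ and $T_0-1$, nobody is eliminated or on the brink. By Step~2, plan states at these times are open if all outsiders hold dust. This proves (i) if $i$ starts with dust. Otherwise apply (E3) to the profile just used for (b).

\medskip\noindent\emph{Step 4: proof of (ii).}
We may assume $B_i>\mu/1000$. Let $i$ spend all but $e^{-\sqrt m}$ while nobody else spends. The next state is open by (i), and this remains true if a dust holder deviates. If $i$ or a member of $C$ deviates, (E1) applies to him. Now use (E3).
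\end{proof}

\subsection{A leader with much money}

Put $A^*=\ln n-3\ln\ln n-17$.

\begin{lemma}[Successive challengers]\label{lem:relay}
Consider a state with a crowd of $n-2$ players, $T\geq0.9m$, and $(1+2\mu)m/n\leq Y\leq2m/n$. Suppose that one outsider holds dust and the other, $i$, holds at most $A^*$. Then $i$ is punishable.
\end{lemma}

\begin{proof}
Put $\beta=\mu^2/10^4$ and $a=3m\ln n/n$. We apply Lemma~\ref{lem:threat} to a sequence of rounds. At the start of a round, let $\bar Y$ be the leading score, and remove one member $c$ from the crowd. This challenger spends $(1-e^{-\sqrt m})/L$ in each of the next $L=\lceil(1+\beta)\bar Y\rceil$ battles, which leaves him with dust. Apart from $c$ and $i$, nobody spends. Stop as soon as $Y\geq y_i+a$ or $Y>\beta m/100$.

\medskip\noindent\emph{The rounds use few players and little time.}
Every battle is won by $c$ or $i$. A completed round therefore raises $Z=Y+y_i$ by at least $L-\bar Y\geq\beta\bar Y$. This is at least $\beta Z/2$ and at least $\beta L/2$. Before stopping, $m/n\leq Z\leq\beta m/50$. So there are $O(\ln^3n)$ rounds, and those before the last take at most $m/25$ battles in total. For large $n$, the remaining crowd $C$ thus satisfies
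\[
T\geq0.8m,\qquad(1+\mu)T/|C|\leq\bar Y\leq Y\leq T/60
\]
up to and including the stop.

\medskip\noindent\emph{Condition (a).}
If $Y\geq y_i+a$, then $i$ is punishable by (E1), because $\pi_i\leq y_i+2a/3$. Before stopping we have $\bar Y<y_i+a$. Spending $w$ then wins him a battle with probability at most
\[
\frac{wL}{1-e^{-\sqrt m}}\leq(1+2\beta)\,w\,(y_i+a).
\]
Hence $\ln(y_i+a)$ has expected increment at most $(1+2\beta)w$, and actual increment at most $1/a$. Initially $y_i\leq a$. By Azuma's inequality, with high probability
\[
y_i+a\leq2a\,e^{A^*+1}=6e^{-16}\mu^2m<\beta m/100
\]
up to and including the stop. On this event, play stops with $Y\geq y_i+a$.

\medskip\noindent\emph{Condition (b).}
Let $i$ keep $\min\{B_i,e^{-\sqrt m}\}$. We claim that the next state is open, even if the challenger or another outsider besides $i$ deviates. In that state every outsider except $c$ holds dust. Let $\rho$ be $c$'s budget before the battle. If $\rho\leq\mu/1000$, Lemma~\ref{lem:poor}(i) applies. Otherwise $\rho\mu/2>5\beta$, and after the battle
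\begin{align*}
y_c+B_cT/|C|&\leq(1-\rho)(1+\beta)\bar Y+\frac{\rho\bar Y}{1+\mu}+O(m^{2/3})\\
&\leq(1+\beta-\rho\mu/2)\bar Y+O(m^{2/3})\ \leq\ Y-m^{3/4}.
\end{align*}
So Lemma~\ref{lem:poor}(ii) applies, and the claim follows.

All these deviators are therefore punishable, and a deviating member of $C$ is punishable by (E1). If nobody deviates, openness lets us give every solvent player other than $i$ more than his punishment. It also lets us give $i$ just over $z$ if he is solvent, and a negligible payoff if he is not.
\end{proof}

\subsection{The opening phase}

It remains to get from zero scores to the states of Lemma~\ref{lem:relay}. One obstacle is that player~1 could spend her budget down to a tie with the crowd, after which (E1) would no longer discipline its members. We prevent this by keeping two players ahead of the crowd. If either falls well behind the other, the even split punishes him.

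\medskip
\begin{proof}[Proof of Theorem~\ref{thm:folk}]
Call players 1 and 2 the \emph{favorites}. Put $C=\{3,\dots,n\}$ and $M=m/n$. The opening lasts until a favorite's score reaches $(1+2\mu)M$, and its prescribed actions are as follows.

Each favorite always spends the fraction $m^{-2}$ of his budget. In the first battle, each member of $C$ reduces his budget to $W_n/(1+5\mu)$. In later battles $C$ spends nothing, unless
\[
\underline\pi:=\min\{\pi_1,\pi_2\}<(1+4\mu)M.
\]
In that case there is a \emph{cut}: each member spends so as to divide his budget by $1+\mu$. Let $b$ be their common budget, and let $u_h=B_h/b$ for a favorite $h$.

Call a history of the opening \emph{regular} if, in each battle, either nobody deviated, or only one favorite deviated and his new projected score was at least the other favorite's minus $m^{2/3}$.

\medskip\noindent\emph{Step 1: bounds on regular histories.}
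We show by induction that, after the first battle, regular histories satisfy
\begin{equation}\label{eq:regular}
\underline\pi\geq(1+3\mu)M,\qquad u_1,u_2\leq A^*,\qquad T\geq m-3M,
\end{equation}
and that they contain $O(m^{2/3})$ cuts. The last two bounds in \eqref{eq:regular} imply
\[
\pi_h=y_h+\bigl(1+O(\ln n/n)\bigr)u_hM.
\]
After the first battle, $u_h\leq(1+5\mu)W_1/W_n\leq A^*$. At least one favorite has obeyed, so $\underline\pi\geq(1+4.5\mu)M$.

In a later battle, the projected score of an obedient favorite falls by at most $O(1)$. At a cut it rises by at least $0.8\mu^2M$, because $\pi_h-y_h\geq\mu M$ and total money is divided by at least $1+0.9\mu$. By regularity, $\underline\pi$ falls by at most $2m^{2/3}$ in any battle, and just after a cut
\begin{equation}\label{eq:aftercut}
\underline\pi\geq(1+4\mu+\mu^2/2)M.
\end{equation}
This proves the first bound in \eqref{eq:regular}. It also shows that cuts are at least a constant times $m^{1/3}$ battles apart, so there are $O(m^{2/3})$ of them. Apart from the cuts and the first battle, a favorite wins every battle. This gives the bound on $T$, and shows that scores in $C$ are $O(m^{2/3})$.

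The ratios $u_h$ rise only at cuts, so it remains to show that both are below $2$ just before a cut. Suppose $h$ triggers the cut. Then $u_h<2$. Over any stretch in which he obeys, $\pi_h$ loses at most a fraction $O(1/n)$ of its value. Inequality \eqref{eq:aftercut} held after the previous cut, or after the first battle if there was none. So $h$ has deviated since then, and just after his last deviation $\pi_h\leq(1+5\mu)M$. By regularity, the other favorite's projected score was then at most $(1+6\mu)M$. That player's ratio was thus below $2$, and it has not risen since. This completes the induction. By \eqref{eq:regular}, all players are solvent at regular histories.

\medskip\noindent\emph{Step 2: the opening ends at an open state.}
Take a regular history at which the opening ends, and normalize $b=1$. Then $C$ is a crowd. Let both favorites spend all but $e^{-\sqrt m}$ while $C$ spends nothing. The next state is open by Lemma~\ref{lem:poor}(i). A deviating favorite is punishable by Lemma~\ref{lem:relay}, and a deviating member of $C$ by (E1). Apply (E3).

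\medskip\noindent\emph{Step 3: incentives during the opening.}
A member of $C$ who deviates at a regular history is punishable by (E1). In the first battle this is because his budget is at most $W_2<W_1$. Later it is because his projected score is at most $(1+2\mu)M$, while each favorite's is at least $(1+3\mu)M-O(1)$. If a favorite's deviation produces an irregular history, (E1) applies to him by definition.

Let the negligible number $\delta$ bound these punishments and the approximation error in Step~2. We claim that, at each regular history, every probability vector $v$ with all entries at least $2(T+1)\delta$ is within $\delta$ of an equilibrium payoff in each coordinate.

This holds at the end of the opening by Step~2. At an earlier history use the prescribed actions. If all obey, continue with the equilibria for $v$ given by backward induction. The payoffs are then within $\delta$ of $v$, and each is at least $(2T+1)\delta$. If a favorite deviates and the history stays regular, continue with the equilibrium for a vector in which his entry is $2T\delta$. He then receives at most $(2T+1)\delta$. In every other case a deviator receives at most $\delta$. This proves the claim.

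The empty history is regular and $(m+1)\delta$ is negligible. Hence every probability vector is within a negligible distance of an equilibrium payoff of the whole game.
\end{proof}

\section{Discussion and concluding remarks}

Consider a long contest between a front-runner with budget $A>1$ and a sufficiently large number $n-1$ of rivals with budget one. If $A>1+\ln(n/2)$, she is almost certain to be nominated in every Nash equilibrium. If $A\leq\ln n-3\ln\ln n-22$, pure subgame perfection places no restriction on the limiting winning probabilities. The even split is an equilibrium in both cases, so its existence alone does not make it a prediction.

Two questions remain open. The bounds on $A$ differ by a term of order $\ln\ln n$. More importantly, we do not know the smallest field for which a subgame perfect folk theorem holds. We have not optimized the constants, and the hypothesis of Theorem~\ref{thm:folk} is empty unless $n$ exceeds $10^{14}$. Proposition~\ref{prop:three} shows that two rivals can already stop a slightly richer front-runner, but it does not show that their threat can be made credible.

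Our equilibria involve wasteful spending, and they rest on the indifference of eliminated candidates. This bears on the proposal of Anbarci et al.\ (2023) to reward candidates for each delegate they win. Any such reward, however small, gives an eliminated candidate a stake in the remaining battles, and so removes the first link in our construction. Whether a small reward is enough to make the outcome of a long contest determinate is a natural next question.

\end{document}
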